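\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}

\title{Thin Transforms: Fourier, Polynomial, and Matrix Computations in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

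\begin{abstract}
Subsampled Fourier transforms are a standard way to compress a long vector. The classical algorithms compute $r$ out of $n$ frequencies in time $O(n\log r)$. We show that the logarithm can be removed whenever $r\le n^{1-\varepsilon}$, at every length $n$ and for every choice of frequencies. More generally, a polynomial of degree $n$ can be evaluated at $n^{1-\varepsilon}$ arbitrary points, or reduced modulo a polynomial of that degree, with $O(n)$ arithmetic operations. These results rest on a theorem about matrices: an $N\times D$ matrix can be multiplied by a $D\times M$ matrix in time $O(NM)$ whenever $N\ge D^x$ and $M\ge D^z$ for fixed exponents with $1/x+1/z<1$. For example, an $N\times N^{0.499}\times N$ product takes $O(N^2)$ operations, additions included. The method writes a bilinear map as a part in which every output has low rank plus a part confined to a small subspace, and evaluates the latter using an erasure code. Finally, we show that a round of CompAdaGrad with a $k$-dimensional subspace takes time $O(n+k^3)$.
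\end{abstract}

\section{Introduction}

Many algorithms for high-dimensional data pass back and forth between a space of dimension $n$ and one of much smaller dimension $r$. The maps used for this purpose are often submatrices of a Fourier or Walsh-Hadamard matrix. Such a thin matrix can be applied in time $O(n\log r)$ by pruning the fast transform \citep{markel,sorensen,ailon}. The same logarithm appears in the classical bound $O(n\log r+r\log^2r)$ for evaluating a polynomial of degree $n$ at $r$ points \citep{borodin}.

One algorithm of this kind is CompAdaGrad \citep{mehta}. Its authors sought an adaptive gradient method that captures correlations at a cost of $O(n)$ per round, and the transforms left them with logarithmic overhead. They proved that the Walsh-Hadamard transform of a $1$-sparse vector takes time $O(n)$, and they conjectured $O(n\log r)$ for an $r$-sparse vector. The conjecture follows by transposing the algorithm of \citet{ailon}. Their $1$-sparse result suggests a harder question: how large can $r$ be if the time is to remain $O(n)$?

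The same question arises for matrix multiplication. \citet{coppersmith} showed that an $N\times N^{0.172}\times N$ product needs only $O(N^2\log^2N)$ multiplications, and a recent preprint removes the logarithms from this count \citep{thinrank}. Following the bound $\omega\le9/4$ of \citet{openaimm}, time $N^{2+o(1)}$ is now known for inner dimension up to $\sqrt N$ \citep{uznanski,amanov}. For the full Fourier transform, \citet{openaidft} lowered the exponent of $\log n$ slightly below one. None of these results bounds the total number of operations by a constant per entry.

We obtain such bounds in three settings.
\begin{enumerate}
\item Evaluation of a polynomial of degree $n$ at $r$ arbitrary points takes time $O(n)$ for all $r\le n^{1-\varepsilon}$. Pruned Fourier transforms of every length are a special case.
\item Rectangular matrix multiplication takes linear time throughout the interior of the region where the results just cited give almost linear time. In particular, \emph{every} $n\times n^{1-\varepsilon}$ matrix can be applied to polynomially many vectors at a cost of $O(n)$ per vector.
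\item Pruned Walsh-Hadamard transforms take time $O(n)$ for $r\le n^{1-\varepsilon}$. This is the first step toward the other two results.
\end{enumerate}

Section~\ref{sec:thin} fixes the model and introduces local tensors, our main tool. Section~\ref{sec:bounds} states the bounds, and Section~\ref{sec:comp} describes the computations behind them. The proofs are in Appendix~\ref{app}.

\section{Thin Transforms: The Sparse, the Rectangular, and the Local}
\label{sec:thin}

\paragraph{Notation.}
We write $[L]=\{1,\dots,L\}$ and let $h_2$ be the binary entropy function. Hidden constants may depend on fixed exponents such as $\varepsilon$.

\paragraph{Model of computation.}
Time counts exact arithmetic operations on complex numbers, together with operations on indices of logarithmic length. As usual for the FFT, roots of unity are available. An algorithm may contain finitely many other constants, which depend on the fixed exponents. All of our algorithms are deterministic, and their running times include all preprocessing.

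We use two standard facts \citep[see][]{bcs}. First, a Kronecker product of matrices can be applied to an array one axis at a time. Second, reversing the edges of a linear circuit of size $s$ for an $n\times r$ matrix gives a circuit of size $O(s+n+r)$ for the transpose. Our algorithms are linear in the vector being transformed, so their circuits can be recorded and reversed in linear time.

\paragraph{Tensors.}
A tensor $T$ is a bilinear map $U\times V\to\C^X$, which we also view as a trilinear form. Its three \emph{legs} are the left input, the right input and the output. We write $|T|=|X|$ for the number of outputs, and the \emph{size} of $T$ is the largest dimension of a leg. The tensor $\mm{N,D,M}$ multiplies an $N\times D$ matrix by a $D\times M$ matrix. Under tensor products these three dimensions multiply.

\paragraph{Local tensors.}
We call $T$ \emph{$(\rho,\beta)$-local} if
\begin{equation}\label{eq:local}
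T=J+S,
\end{equation}
where each output of $J$ is a bilinear form of rank at most $\rho$, and all values of $S$ lie in one subspace of dimension at most $\beta|T|$. This is a bilinear counterpart of matrix non-rigidity, which is known to hold for Walsh-Hadamard matrices, Kronecker powers and Fourier matrices \citep{almanwilliams,alman,dvir}.

To see its use, suppose that we need $T(u_i,v_j)$ for all $i,j\in[K]$. Each output of $J$ then contributes one product $\mm{K,\rho,K}$, which is very thin when $\rho$ is small. The contribution of $S$ has few degrees of freedom, and we must expand them into the full output at constant cost per entry.

\section{Complexity Bounds}
\label{sec:bounds}

The known bound for rectangular products is the following \citep[Theorem~1.2]{amanov}; see also \citet{uznanski}. We use it for subproblems that are polynomially smaller than the output.

\begin{theorem}[known]\label{thm:known}
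If $x,z>1$ and $1/x+1/z\le1$, then $\mm{\lceil D^x\rceil,D,\lceil D^z\rceil}$ has rank $D^{x+z+o(1)}$.
\end{theorem}

Our first result replaces the factor $D^{o(1)}$ by a constant in the whole interior of this region, and it counts all operations.

\begin{theorem}\label{thm:mm}
Fix $x,z>1$ with $1/x+1/z<1$. If $N\ge D^x$ and $M\ge D^z$, then an $N\times D$ matrix can be multiplied by a $D\times M$ matrix in time $O(NM)$. The same bound holds for multiplying a $D\times N$ matrix by an $N\times M$ matrix.
\end{theorem}

Thus, up to a constant factor, multiplying a square matrix by $N^{1/2-\varepsilon}$ vectors costs no more than multiplying it by one. The unbalanced case, with $x$ close to $1$, leads to our second result.

\begin{theorem}\label{thm:poly}
Fix $\varepsilon>0$ and let $r\le n^{1-\varepsilon}$. Each of the following can be computed in time $O(n)$:
\begin{enumerate}
\item[(a)] the first $n$ terms of a linear recurrence of order $r$, given its coefficients and initial terms;
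\item[(b)] the remainder of a polynomial of degree less than $n$ modulo a monic polynomial of degree $r$;
\item[(c)] the values of a polynomial of degree less than $n$ at $r$ given complex points;
\item[(d)] any $r$ entries of the discrete Fourier transform of a vector of length $n$, and the entire transform of an $r$-sparse vector of length $n$.
\end{enumerate}
\end{theorem}

The exponent $1-\varepsilon$ cannot be replaced by $1$ in (c). By the degree bound of \citet{strassen}, computing $z_1^{n-1},\dots,z_r^{n-1}$ already takes $r\log_2(n-1)$ operations.

The Walsh-Hadamard transform needs a separate argument, which is simpler.

\begin{theorem}\label{thm:wht}
Fix $\varepsilon>0$, and let $n$ be a power of two and $r\le n^{1-\varepsilon}$. The Walsh-Hadamard transform of an $r$-sparse vector can be computed in time $O(n)$, as can any $r$ entries of the transform of an arbitrary vector.
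\end{theorem}

\begin{corollary}\label{cor:ada}
In the cost model of \citet{mehta}, an update of CompAdaGrad with the squared $\ell_2$ regularizer and subspace dimension $k$ takes time $O(n+k^3)$.
\end{corollary}

The original bound is $O(nk\log k+k^3)$. The iterates are unchanged, and so is the regret. The proofs can be found in Appendices~\ref{app:wht}, \ref{app:mm} and~\ref{app:poly}.

\section{Computations}
\label{sec:comp}

We first show how to evaluate the two parts of \eqref{eq:local}. We then show that convolution and matrix multiplication are local.

\subsection{The low-dimensional part}

Fix a $Q\times Q'$ matrix $E$. An \emph{assembly problem of order $(L,m)$} provides an $L$-dimensional array $c_A$ for each $m$-subset $A\subseteq[L]$. This array has side $Q'$ along the axes in $A$ and side $Q$ along the others. The task is to compute the $Q^L$ entries of
\[
\sum_{|A|=m}E^Ac_A,
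\]
where $E^A$ applies $E$ along every axis in $A$.

\begin{lemma}\label{lem:assembly}
For every $\delta\in(0,1)$ there is $\beta>0$, with $\beta^\delta\le1/16$, such that the following holds for every fixed $E$ with $Q'\le\beta Q$. Any $B\ge L$ assembly problems of order $(L,\lceil\delta L\rceil)$ can be solved in total time $O(BQ^L)$.
\end{lemma}

If all the sets $A$ had an axis in common, we could expand that axis last, and all earlier work would be on smaller arrays. However, it takes $\Omega(L)$ axes to meet every $A$, which costs a logarithmic factor. We avoid this by encoding $L$ problems together with a linear-size erasure code. Each axis carries a constant number of coded problems, and the axes in any one set $A$ suffice to represent all $L$ original problems.

\subsection{The low-rank part}

\begin{lemma}\label{lem:verythin}
There is $\theta_0\in(0,1/3]$ such that $\mm{N,D,N}$ can be computed in time $O(N^2)$ whenever $D\le N^{\theta_0}$.
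\end{lemma}

The proof places different blocks of the product on one grid, with different axes serving as row indices. Complementary sets of axes are used similarly by \citet{cksu}. One multiplication then handles a rank-one term from each of many blocks, and the cross terms form an assembly problem.

\subsection{Convolution is local}

\begin{lemma}\label{lem:conv}
For every integer $w\ge1$ there is $\eta>0$ with the following property. For each power $b$ of $2^w$ there is a set $\cB\subseteq\Z_b$ with $|\cB|\le2b^{1-\eta}$ such that convolution on $G=\Z_b^t$, for any $t$, can be written as
\[
(u*v)(x)=\sum_{c\le|G|^{4/w}}(\Phi_cu)(x)\,(\Psi_cv)(x)+S(u,v)(x).
\]
Here $\Phi_c,\Psi_c$ are linear maps, and the Fourier transform of $S(u,v)$ is supported on
\[
\cZ=\{\xi\in G:\xi_j\in\cB\text{ for some }j\}.
\]
The set $\cB$ and all the functions $\Phi_cu$, $\Psi_cv$ can be computed in time $|G|^{1+4/w}\poly(\log|G|)$.
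\end{lemma}

In particular, cyclic convolution of length $b$ is $(b^{4/w},2b^{-\eta})$-local. The proof gives half of each frequency to each factor. Cross terms then land at midpoints of frequencies, and the convexity argument of \citet{behrend} confines these to a small set.

\subsection{Matrix multiplication is local}

\begin{proposition}\label{prop:local}
Let $x,z>1$ be rational with $1/x+1/z<1$, and let $\delta,\beta>0$. There are arbitrarily large integers $D$, with $D^x$ and $D^z$ integral, such that $\mm{D^x,D,D^z}$ is $(D^\delta,\beta)$-local.
\end{proposition}

A rank bound says nothing about the map from products to outputs, so Theorem~\ref{thm:known} does not directly give this statement. We return to the ingredients of its proof. The separation of summands by square weights and the two degenerations of polynomial multiplication used in Appendix~\ref{app:local} come from \citet{openaimm}, and their rectangular use is due to \citet{uznanski} and \citet{amanov}. We show that these operations preserve locality, using Lemma~\ref{lem:conv}, and we arrange them in an explicit schedule.

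Theorem~\ref{thm:mm} follows by fixing one decomposition $J+S$ and expanding its tensor powers. Terms with few factors $S$ go to Lemma~\ref{lem:verythin}, and the others go to Lemma~\ref{lem:assembly}. This division by order is modelled on the thin-product algorithm of \citet{avw}.

\subsection{Products of polynomials}

The set $\cB$ in Lemma~\ref{lem:conv} is only slightly smaller than $\Z_b$, but Theorem~\ref{thm:mm} applies to any polynomial gap. This gives the following result, from which Theorem~\ref{thm:poly} follows by classical reductions.

\begin{proposition}\label{prop:pairs}
Fix $\varepsilon>0$ and let $K\ge r^\varepsilon$. Given polynomials $U_1,\dots,U_K$ and $V_1,\dots,V_K$ of degree less than $r$, all $K^2$ products $U_iV_j$ can be computed in time $O(K^2r)$.
\end{proposition}

\section{Conclusion}

For Fourier transforms and polynomial evaluation, any polynomial gap between the input and output dimensions allows linear time. For matrix multiplication, linear time holds in the interior of the region of Theorem~\ref{thm:known}. These are results about exact arithmetic. The constants are very large, the algorithms rely on cancellation, and we make no claim about numerical stability or practical speed. The full Fourier transform and the boundary $1/x+1/z=1$ are not covered. It would be interesting to know whether every format in the interior of the region of almost linear rank is local, since future improvements to Theorem~\ref{thm:known} would then give linear time as well.

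\appendix

\section{Proofs}
\label{app}

Each subsection uses only the preceding ones and the cited results. Instances of bounded size are solved directly. Permuting the axes of an array takes constant time per entry.

\subsection{Proof of the assembly lemma}

\begin{proof}[Proof of Lemma~\ref{lem:assembly}]
The codes of \citet{spielman}, followed by the distance amplification of \citet{abnnr}, give a constant $C=C(\delta)$ with the following property. For every $l$ one can construct, in time $\poly(l)$, a circuit of $O(l)$ XOR gates that encodes $l$ bits as $l$ blocks of $C$ bits, such that any $\delta l/2$ blocks determine the message.

Replace XOR by integer addition and transpose the circuit. This gives a matrix $G=(G_1\ \cdots\ G_l)$, with $G_j\in\Z^{l\times C}$, that can be applied in time $O(l)$. If $|A|\ge\delta l/2$, then $(G_j)_{j\in A}$ has rank $l$ modulo $2$, and hence over $\mathbb Q$. So there are $C\times l$ matrices $R_{A,j}$ with
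\begin{equation}\label{eq:code}
\sum_{j\in A}G_jR_{A,j}=I.
\end{equation}
Choose $\beta$ so that $(2C\beta)^{\delta/2}\le1/4$. Then $Q\ge16$, so there is time to compute all the $R_{A,j}$ for all $l\le L$.

Let $m=\lceil\delta L\rceil$. Suppose we have $B'\ge l$ problems of order $(l,m')$, where $l\le L$ and $m'\ge m/2$. Call $V=B'Q^l$ their volume. Divide them into batches of $l$, padding with zero problems; this at most doubles their number. Within a batch, regard $c_A$ as a vector of $l$ arrays. By \eqref{eq:code},
\[
\sum_AE^Ac_A=\sum_{j=1}^lG_j\,E^{\{j\}}\Bigl(\sum_{A\ni j}E^{A\setminus\{j\}}R_{A,j}c_A\Bigr).
\]
For each $j$, the expression in parentheses has $C$ components and $Q'$ slices along axis $j$. It therefore consists of $CQ'$ problems of order $(l-1,m'-1)$. The number of problems does not decrease, and their total volume is at most $2C\beta V\le V/16$.

Forming the new inputs costs $\poly(L)2^L\beta^{m'}V=O(V)$, since $\beta^{m'}\le4^{-L}$. Once the new problems are solved, applying the maps $E^{\{j\}}$ and $G$ costs $O(V)$.

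Repeat this reduction $\lfloor m/2\rfloor$ times. The costs form a geometric series with sum $O(BQ^L)$. The remaining volume is $O(4^{-L}BQ^L)$, and we solve the remaining problems term by term at a cost of $O(L2^L)$ per entry.
\end{proof}

\subsection{Proof of the Walsh-Hadamard bound}
\label{app:wht}

\begin{proof}[Proof of Theorem~\ref{thm:wht}]
Let $n=2^d$ and fix $\delta\in(0,1/4)$. Let $\Pi'$ be the coordinate projection onto the indices in $\{0,1\}^d$ whose weight differs from $d/2$ by at least $\delta d$. Put $\Pi=I-\Pi'$.

We claim that $\Gamma^{\otimes d}\Pi'$ can be applied in time $O(n)$ for any fixed $2\times2$ matrix $\Gamma$. Divide the bits into $L$ blocks of $w$ bits and $j$ further bits, where $2^j\ge d$ and $j=O(\log d)$. Call a block unbalanced if its weight differs from $w/2$ by at least $\delta w/2$. By Hoeffding's inequality, we can fix $w$ so that the fraction of unbalanced block values is at most the $\beta$ given by Lemma~\ref{lem:assembly} for $\delta/2$. Let $E$ consist of the corresponding columns of $\Gamma^{\otimes w}$.

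If an index retained by $\Pi'$ has $a$ unbalanced blocks, then $\delta d\le j/2+aw/2+\delta Lw/2$. Hence $a\ge\delta L/2$ for large $d$. Place its entry in the array $c_A$, where $A$ is the set of its first $\lceil\delta L/2\rceil$ unbalanced blocks. In each $c_A$, apply $\Gamma$ along all bits outside the blocks in $A$. These arrays have at most $8^{-L}n$ entries in total, so this takes time $o(n)$. What remains is $2^j\ge L$ assembly problems, which proves the claim. By transposition, it also holds for $\Pi'\Gamma^{\otimes d}$.

The unnormalized Walsh-Hadamard matrix is $H=\Lambda\Upsilon$, where
$\Lambda=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes d}$ and
$\Upsilon=\left(\begin{smallmatrix}1&1\\0&-2\end{smallmatrix}\right)^{\otimes d}$. Thus
\[
H=H\Pi'+(\Pi'H)\Pi+\Pi(\Lambda\Pi')(\Pi'\Upsilon)\Pi+(\Pi\Lambda\Pi)(\Pi\Upsilon\Pi).
\]
The first three terms take time $O(n)$ by the claim. Nonzero entries of $\Lambda$ and $\Upsilon$ join indices that are comparable as subsets of $[d]$. Two comparable indices retained by $\Pi$ differ in fewer than $2\delta d$ positions. So the last term can be applied to an $r$-sparse vector in time $rn^{2h_2(2\delta)}\poly(d)$, which is $O(n)$ if $2h_2(2\delta)<\varepsilon$. The statement about $r$ outputs is the transpose.
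\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ada}]
Here $\Pi=\sqrt{n/k}\,RH\Sigma$ denotes the subsampled transform of \citet{mehta}, with row selector $R$, orthogonal $H$ and diagonal sign matrix $\Sigma$. Their update uses a constant number of applications of $\Pi$ and $\Pi^T$, coordinatewise operations, $O(k^3)$ work on $k\times k$ matrices, and the matrix $\Pi B\Pi^T$ for a diagonal $B$. For selected rows $i,j\in\F_2^d$,
\[
(\Pi B\Pi^T)_{ij}=\frac1k\sum_xB_{xx}(-1)^{(i+j)\cdot x}.
\]
So this matrix consists of at most $k^2$ entries of one transform. If $k\le n^{2/5}$, Theorem~\ref{thm:wht} performs all the transforms in time $O(n)$. Otherwise full transforms cost $O(n\log n)=O(k^3)$.
\end{proof}

\subsection{Proof of the bound for very thin products}

\begin{proof}[Proof of Lemma~\ref{lem:verythin}]
Take $\beta$ from Lemma~\ref{lem:assembly} for $\delta=1/8$. Fix an integer $Q\ge1/\beta$ and let $E$ be the all-ones column. An assembly problem is then a sum of functions on $[Q]^L$, each of which ignores $L/8$ coordinates.

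Let $q=2^u$ and $L=24u$. We treat $N=qQ^{L/2}$ and $D\le\sqrt q$. Padding $N$ by a constant factor then gives the lemma with $\theta_0=1/(2+24\log_2Q)$.

Divide the output into $q^2$ square blocks, indexed by $\pi\in\F_q^2$. The greedy Gilbert--Varshamov construction gives $q^2$ binary words of length $12u$ with pairwise distance at least $3u$, since $12(1-h_2(1/4))>2$. Pair up the elements of $[L]$, and let each word select one element from each pair. This gives sets $I_\pi$ of size $L/2$ with $|I_{\pi'}\setminus I_\pi|\ge L/8$ for $\pi\ne\pi'$.

Index the rows of block $\pi$ by $[Q]^{I_\pi}$ and its columns by $[Q]^{[L]\setminus I_\pi}$. The block becomes a function $\sum_{s\le D}\tau_{\pi,s}$ on $[Q]^L$. Here $\tau_{\pi,s}=a_{\pi,s}b_{\pi,s}$, where $a_{\pi,s}$ depends only on the coordinates in $I_\pi$, and $b_{\pi,s}$ depends only on the others.

Call a sum of terms $\tau_{\pi,s}$ \emph{admissible} if no $\pi$ occurs twice. Suppressing the index $s$, such a sum equals
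\[
\Bigl(\sum_\pi a_\pi\Bigr)\Bigl(\sum_\pi b_\pi\Bigr)-\sum_{\pi\ne\pi'}a_\pi b_{\pi'}.
\]
Every term of these three sums ignores at least $L/8$ coordinates; in particular, $a_\pi b_{\pi'}$ ignores $I_{\pi'}\setminus I_\pi$. Tabulating the terms takes time $q^4Q^{7L/8}\poly(L)=o(Q^L)$. By Lemma~\ref{lem:assembly}, any $B\ge L$ admissible sums can therefore be computed in time $O(BQ^L)$.

Identify the indices $s\le D$ with distinct slopes in $\F_q$, and let $\lambda_s(\pi)$ be the line of slope $s$ through $\pi$. Then
\begin{equation}\label{eq:lines}
\sum_s\tau_{\pi,s}=\sum_s\Bigl(\sum_{\pi'\in\lambda_s(\pi)}\tau_{\pi',s}\Bigr)-\sum_s\sum_{\pi'\in\lambda_s(\pi)\setminus\{\pi\}}\tau_{\pi',s}.
\end{equation}
Distinct lines through $\pi$ meet only at $\pi$, so the last double sum is admissible. Each of the $Dq$ line sums in parentheses is also admissible. We compute all these sums in time $O(q^2Q^L)$.

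It remains to add the $D$ line sums through each $\pi$. Fix a point of $[Q]^L$. As a function of $\pi$, the first term of \eqref{eq:lines} has the form $\sum_sg_s(\pi_2+s\pi_1)$. On the group $\F_q^2\cong\F_2^{2u}$ it has at most $Dq\le(q^2)^{3/4}$ nonzero Walsh coefficients. These are found by $D$ transforms of length $q$. Theorem~\ref{thm:wht} then evaluates the function at all $\pi$ in time $O(q^2)$. The total time is $O(q^2Q^L)=O(N^2)$.
\end{proof}

\subsection{Proof that convolution is local}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Write $q=2^w$, $b=q^h$ and $L=th$. Identify $\xi\in G$ with its vector of $L$ digits in base $q$, and take norms of this vector. Let $\nu$ be the mean square of a uniform digit, and set
\[
\cB=\{a\in\Z_b:|\,\|a\|_2^2-\nu h\,|\ge h/8\}.
\]
Hoeffding's inequality gives $|\cB|\le2b\exp(-h/(32q^4))=2b^{1-\eta}$, with $\eta=1/(32q^4\ln q)$. Every $\xi\notin\cZ$ satisfies
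\begin{equation}\label{eq:typical}
|\,\|\xi\|_2^2-\nu L\,|<L/8.
\end{equation}

At most $2^L\binom{2L}{L}\le8^L$ integer vectors have $\ell_1$ norm at most $L$. Color $G\setminus\cZ$ greedily with $8^L$ colors so that distinct points of one color are at $\ell_1$ distance more than $L$. Refine the coloring by the parities of all digits. There are now at most $16^L=|G|^{4/w}$ colors. If $\xi\ne\xi'$ have the same color, their midpoint is a digit vector, and
\[
\Bigl\|\frac{\xi+\xi'}2\Bigr\|_2^2=\frac{\|\xi\|_2^2+\|\xi'\|_2^2}2-\frac{\|\xi-\xi'\|_2^2}4<\nu L+\frac L8-\frac L4.
\]
The midpoint violates \eqref{eq:typical}, so it lies in $\cZ$.

Let $\chi_\xi$ be the characters of $G$. With suitably normalized Fourier coefficients, $u*v=\sum_\xi\hat u(\xi)\hat v(\xi)\chi_\xi$. For each color class $c$, define
\[
\Phi_cu=\sum_{\xi\in c}\hat u(\xi)\chi_{\lfloor\xi/2\rfloor},\qquad
\Psi_cv=\sum_{\xi\in c}\hat v(\xi)\chi_{\lceil\xi/2\rceil},
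\]
where rounding is digit by digit. For $\xi,\xi'\in c$ we have $\lfloor\xi/2\rfloor+\lceil\xi'/2\rceil=(\xi+\xi')/2$, with no carries. Thus the diagonal terms of $\sum_c(\Phi_cu)(\Psi_cv)$ are exactly the terms of $u*v$ with frequency outside $\cZ$, and all cross terms have frequency in $\cZ$. The greedy coloring and one FFT per function fit in the stated time.
\end{proof}

\subsection{Proof that matrix multiplication is local}
\label{app:local}

\paragraph{The locality exponent.}
The following rules follow directly from \eqref{eq:local}.
\begin{itemize}
\item A tensor of size $s$ is $(s,0)$-local.
\item The tensor product of a $(\rho,\beta)$-local tensor and a $(\rho',\beta')$-local tensor is $(\rho\rho',\beta+\beta')$-local. If they have the same legs, their sum is $(\rho+\rho',\beta+\beta')$-local.
\item Linear substitutions in the inputs preserve $(\rho,\beta)$-locality, as does rescaling or permuting the outputs. Keeping only a fraction $\varphi$ of the outputs replaces $\beta$ by $\beta/\varphi$.
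\end{itemize}

A \emph{mixture} is a finite formal sum $v=\sum_Tv_TT$ of nonzero tensors with real weights $v_T\ge0$. Put $v^{(L)}=\bigotimes_TT^{\otimes\lfloor v_TL\rfloor}$ and
\[
\ell(v)=\inf\bigl\{\theta\ge0:\text{for some }\gamma>0\text{ and all large }L,\ v^{(L)}\text{ is }(e^{\theta L},e^{-\gamma L})\text{-local}\bigr\}.
\]
Inserting or deleting a bounded number of tensor factors changes $\rho$ and $\beta$ by bounded factors. (To delete a factor, fix its inputs and keep one nonzero output.) Hence $\ell$ is finite, subadditive and positively homogeneous. Moreover, $T\otimes T'$ and the formal sum $T+T'$ are interchangeable in any mixture.

Define the mixture $[x,y,z]=(x\mm{2,1,1}+y\mm{1,2,1}+z\mm{1,1,2})/\ln2$. It is interchangeable with $\mm{N,D,M}$ when $(x,y,z)=(\ln N,\ln D,\ln M)$, because the resulting matrix dimensions agree up to bounded factors.

Write $v\Rightarrow v'$ if $\ell(u+v')\le\ell(u+v)$ for every mixture $u$. This relation is transitive and is preserved by sums and positive multiples. Outer products are $(1,0)$-local, and an inner product has a single output, so
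\begin{equation}\label{eq:mono}
0\Rightarrow[x,0,z]\qquad\text{and}\qquad[0,y,0]\Rightarrow0.
\end{equation}

\paragraph{Operations that preserve locality.}
Let $k\odot T$ be the direct sum of $k$ independent copies of $T$. The next proof reuses these copies at every level, as in the asymptotic sum inequality of \citet{schonhage}.

\begin{lemma}\label{lem:amp}
Suppose that $k\odot T$ has size at most $s$ and is $(\rho,\beta)$-local, with $\rho\ge1$ and $\beta'=\beta+1/|T|<1$. Then
\[
\ell(T)\le\ln(2\rho)+\frac{2\ln s}{\ln(1/\beta')}.
\]
Consequently, $\ell(T)\le\ell(k\odot T)$ for every $k$ and every $T$ with $|T|\ge2$.
\end{lemma}

\begin{proof}
Write $k\odot T=J+ES'$, where $E$ is a linear map and $S'$ has $k\sigma$ outputs, with $\sigma=\lceil\beta|T|\rceil\le\beta'|T|$. We show by induction that $k\odot T^{\otimes L}=\sum_{A\subseteq[L]}F_A$, where the outputs of $F_A$ have rank at most $\rho^Ls^{2|A|}$, and its values lie in a subspace $W_A$ of dimension at most $(\beta')^{|A|}k|T|^L$. The case $L=0$ is trivial. For the inductive step, write
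\[
k\odot T^{\otimes(L+1)}=J\otimes T^{\otimes L}+(E\otimes I)(S'\otimes T^{\otimes L}).
\]

Divide the outputs of $J$ into $|T|$ groups of $k$. On each group, the first term is a sum of at most $\rho$ evaluations of $k\odot T^{\otimes L}$ at linear functions of the inputs. Decompose each evaluation by induction. The parts indexed by $A$ all lie in the same space $W_A$. So the rank grows by a factor of at most $\rho$, and the dimension grows by a factor of at most $|T|$. This defines the new $F_A$.

Treat $S'$ in the same way, using $\sigma$ groups and the rank bound $s$. Applying $E$ multiplies ranks by at most $k\sigma\le s$ and does not increase dimensions. So the rank grows by a factor of at most $s^2$, and the dimension by a factor of at most $\sigma$. This defines $F_{A\cup\{L+1\}}$ and completes the induction.

Let $\epsilon=1/\ln(1/\beta')$. The sum of the terms with $|A|\le\epsilon L$ has outputs of rank at most $(2\rho s^{2\epsilon})^L$. The other terms lie in a subspace of dimension at most $(2/e)^Lk|T|^L$. Keeping one of the $k$ copies proves the inequality.

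For the consequence, let $\theta>\ell(k\odot T)$. Apply the inequality to $k^L\odot T^{\otimes L}$, for which $s=e^{O(L)}$ and $\beta'=e^{-\Omega(L)}$. It gives $L\,\ell(T)\le\theta L+O(1)$.
\end{proof}

We say that $T$ \emph{degenerates} to $T'$ if $T'$ is reached by finitely many steps of two kinds. The first is an invertible change of basis in a leg. The second assigns integer weights to the variables, so that every monomial of the trilinear form has nonnegative weight, and retains the monomials of weight zero. Neither step changes the number of outputs.

\begin{lemma}\label{lem:degen}
If $T$ degenerates to $T'$, then $T\Rightarrow T'$.
\end{lemma}

\begin{proof}
For a step of the second kind, multiply each variable by $t$ raised to its weight. Then $u^{(L)}\otimes T^{\otimes L}$ becomes a polynomial in $t$ of degree $O(L)$, with constant term $u^{(L)}\otimes T'^{\otimes L}$. By interpolation, this term is a linear combination of $O(L)$ values at nonzero $t$. So $\rho$ and $\beta$ grow by a factor $O(L)$.

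For a step of the first kind, it suffices to treat an elementary matrix $I+e_ie_j^T$ acting on the outputs. We use its non-rigidity \citep[cf.][]{alman}. In its $L$th power, an entry is nonzero only if the row index arises from the column index by changing some symbols $j$ to $i$. Fix $\delta\in(0,1/4)$. The rows and columns whose number of symbols $j$ differs from $L/|T|$ by at least $\delta L$ form an exponentially small fraction. The rest of the matrix has at most $2^{h_2(2\delta)L}$ nonzero entries per row. Applying the power therefore multiplies $\rho$ by at most $2^{h_2(2\delta)L}$ and adds $e^{-\Omega(L)}$ to $\beta$. Now let $\delta\to0$.
\end{proof}

Designate any one of the three legs as \emph{shared}. Denote its variables by $X$, and those of the other two legs, in either order, by $Y$ and $Z$. A \emph{shared sum} of tensors $T_1,\dots,T_k$ is a form $\sum_hT_h(X,Y_h,Z_h)$ with disjoint groups of variables $Y_h$ and $Z_h$. Let $E_k=X\sum_{i\le k}Y_iZ_i$, with scalar variables. This tensor is interchangeable with $(\ln k)\mathbf e$, where $\mathbf e$ is $[0,0,1]$, $[1,0,0]$ or $[0,1,0]$ according as the shared leg is the left input, the right input or the output.

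\begin{lemma}\label{lem:sep}
Let $T$ be a shared sum of nonzero tensors $T_1,\dots,T_k$, with $k\ge2$ and $|T|\ge2$. Put $p_h=|T_h|/\sum_j|T_j|$ and $H(p)=-\sum_hp_h\ln p_h$. Then
\[
T\Rightarrow\sum_hp_hT_h+H(p)\,\mathbf e.
\]
\end{lemma}

\begin{proof}
Let $\theta>\ell(u+T)$ and $\delta>0$, and take a large $L$ with all $p_hL$ integral. The tensor $u^{(L)}\otimes T^{\otimes L}$ is a shared sum indexed by words in $[k]^L$. Keep the $M=e^{H(p)L-O(\log L)}$ words in which each $h$ occurs $p_hL$ times. If the output is shared, this keeps all outputs. Otherwise it keeps a fraction at least $1/\poly(L)$, since the letters of the word containing a uniformly random output are independent with law $p$. We obtain a shared sum of $M$ tensors $T'_h$. Up to a permutation of variables, each equals $T'=u^{(L)}\otimes\bigotimes_jT_j^{\otimes p_jL}$.

Take the tensor product with the cyclic convolution $\sum_{\alpha+\alpha'+\alpha''\equiv0}X_\alpha Y_{\alpha'}Z_{\alpha''}$ on $\Z_b$, where $b$ is a power of $2^w$ between $2M$ and $2^{w+1}M$. Keep only the groups of variables
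\[
X_{-g},\qquad Y_{h,h+i},\qquad Z_{h,-j}\qquad(g,h,i,j\in[M]).
\]
This keeps a fraction $M/b=\Omega(1)$ of every leg. Call the result $T''$. By Lemma~\ref{lem:conv} with a large fixed $w$, it is $(e^{(\theta+\delta)L},e^{-\Omega(L)})$-local. It has size $e^{O(L)}$ and at least $M$ outputs. Lemma~\ref{lem:amp} therefore gives $\ell(T'')\le(\theta+\delta)L+O(1)$.

Since $b\ge2M$, the terms of $T''$ satisfy $g-h=i-j$ as integers. Give the three groups of variables the weights $g^2$, $-h^2-2hi$ and $2hj$, respectively. Each term has total weight $(g-h)^2$. The terms of weight zero have $g=h$ and $i=j$, and they form $M\odot(T'\otimes E_M)$. By Lemmas~\ref{lem:degen} and~\ref{lem:amp},
\[
\ell(T'\otimes E_M)\le(\theta+\delta)L+O(1).
\]
By subadditivity, the left side is at least $L\,\ell\bigl(u+\sum_hp_hT_h+H(p)\mathbf e\bigr)-O(\log L)$. Divide by $L$, let $L\to\infty$, and then let $\delta\to0$.
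\end{proof}

\paragraph{Shrinking a polynomial product.}
Define
\[
C(a,b)=\sum_{i=0}^{a-1}\sum_{j=0}^{b-1}X_iY_jZ_{i+j},\qquad
C^*(a,h)=\sum_{i=0}^{a-1}\sum_{j=0}^{h-1}X_iY_{i+j}Z_j.
\]

\begin{lemma}\label{lem:step}
Let $a,h\ge1$, $b\ge2$ and $k=a+b+h-2$. For every assignment of $X,Y,Z$ to the three legs,
\[
C(a,b)+(\ln k)\,\mathbf e\ \Rightarrow\ (1-p)\,C(a,b-1)+p\,C^*(a,h)+\ln(k+2)\,\mathbf e,
\]
where $p=|C^*(a,h)|\big/\bigl((k+1)|C(a,b-1)|+|C^*(a,h)|\bigr)$.
\end{lemma}

\begin{proof}
View a trilinear form as a family of linear maps, indexed by $X$, from the $Y$ space to the dual of the $Z$ space. If all these maps send one given subspace into another, the form degenerates to the shared sum of the restriction and the quotient. Indeed, the maps are block triangular in adapted bases. Weights $1$ and $-1$ on the $Y$ and $Z$ variables of the quotient remove the off-diagonal block.

Let $\cP_m$ be the space of polynomials in $y$ of degree less than $m$. Then $C(a,b)\otimes E_k$ is the multiplication $\cP_a\times\cP_b^k\to\cP_{a+b-1}^k$. For $m\ge1$, consider
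\[
0\to\cP_{m-1}^{k-1}\to\cP_m^k\to\cP_{m+k-1}\to0,
\]
with maps $(g_1,\dots,g_{k-1})\mapsto(yg_1,\,yg_2-g_1,\dots,-g_{k-1})$ and $(f_0,\dots,f_{k-1})\mapsto\sum_iy^if_i$. The first is injective, the second is surjective, and their composition is zero. Counting dimensions shows that the sequence is exact. Both maps commute with multiplication by $\cP_a$. So $C(a,b)\otimes E_k$ degenerates to the shared sum of $C(a,b+k-1)$ and $k-1$ copies of $C(a,b-1)$.

Within $C(a,b+k-1)$, multiplication sends $\cP_{b-1}\oplus y^k\cP_{b-1}$ into $\cP_{a+b-2}\oplus y^k\cP_{a+b-2}$. The restriction consists of two more copies of $C(a,b-1)$. The quotient consists of all terms $X_iY_{m-i}Z_m$ with $0\le i<a$ and $a+b-2\le m<k$. After reversing the index $i$, this is $C^*(a,h)$.

We have reached a shared sum of $k+2$ tensors. Apply Lemmas~\ref{lem:degen} and~\ref{lem:sep}. If the output is shared, the entropy equals $\ln(k+2)$. Otherwise it is at most $\ln(k+2)$, and \eqref{eq:mono} allows us to increase it.
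\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\sP(a,b)$, $\sR(a,c)$ and $\sS(b,c)$ be the three orientations of polynomial multiplication whose (left, right, output) dimensions are
\[
(a,\,b,\,a+b-1),\qquad(a,\,a+c-1,\,c),\qquad(b+c-1,\,b,\,c).
\]
Choose positive integers with $a_0/b_0=x/z$, and put $c_0=a_0+b_0$. At stage $s$, write $(a,b,c)=s(a_0,b_0,c_0)$, and use one or two primes for the values at $s-1$ or $s-2$. We maintain a mixture of $\sP(a,b)$, $\sR(a,c)$ and $\sS(b',c)$, together with matrix multiplication terms. We begin at a large stage $s_1$ with
\[
v=c_0\,\sP(a,b)+b_0\,\sR(a,c)+a_0\,\sS(b',c).
\]

Each of these tensors arises from a cyclic convolution of length $O(s_1)$ by zeroing inputs and keeping a constant fraction of the outputs. Lemmas~\ref{lem:conv} and~\ref{lem:amp} bound its exponent by $(4/w)\ln s_1+O_w(1)$ for every $w$. Hence
\begin{equation}\label{eq:start}
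\ell(v)=o(\ln s_1).
\end{equation}
We also include a reserve $\Gamma=[g,g,g]$, with $g$ large enough to supply the term $(\ln k)\mathbf e$ in every use of Lemma~\ref{lem:step}. Each use returns this term and adds $\ln(1+2/k)\mathbf e$ per unit of weight.

\emph{One stage.} For $s\ge3$, we pass to stage $s-1$ in three phases.
\begin{center}
\begin{tabular}{clll}
\toprule
Phase & Shared leg & \multicolumn{2}{l}{Tensors shrunk}\\
\midrule
1 & left & $\sP(a,b)\to\sP(a,b')$ & $\sR(a,c)\to\sR(a,c')$\\
2 & right & $\sP(a,b')\to\sP(a',b')$ & $\sS(b',c)\to\sS(b',c')$\\
3 & output & $\sR(a,c')\to\sR(a',c')$ & $\sS(b',c')\to\sS(b'',c')$\\
\bottomrule
\end{tabular}
\end{center}
Each arrow consists of $a_0$, $b_0$ or $c_0$ uses of Lemma~\ref{lem:step}. In each use, choose $h$ so that the tensor $C^*$ split off is the target of the other arrow in the same row. Only three polynomial tensors are then present after each phase.

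In every use we have $k=a+b+c+O(1)=2c+O(1)$, and all the polynomial tensors have $c+O(1)$ outputs. Therefore
\[
p=\frac1{2c}+O(s^{-2}),\qquad\ln(1+2/k)=\frac1c+O(s^{-2}).
\]
Each phase acts on the weights of $(\sP,\sR,\sS)$ by a stochastic matrix. Suppose the weights are $(c_0,b_0,a_0)$. Up to $O(s^{-2})$, the two arrows of a phase then transfer equal amounts in opposite directions. These amounts are $b_0c_0/(2c)$, $a_0c_0/(2c)$ and $a_0b_0/(2c)$ in the three phases. Stochastic matrices do not increase $\ell_1$ distances, so throughout stage $s$ the actual weights are within $\sum_{j\ge s}O(j^{-2})=O(1/s)$ of $(c_0,b_0,a_0)$. The matrix multiplication terms gained in stage $s$ are thus
\[
\Bigl[\frac{2a_0c_0}c,\frac{2a_0b_0}c,\frac{2b_0c_0}c\Bigr]=\frac2s\Bigl[a_0,\frac{a_0b_0}{c_0},b_0\Bigr],
\]
up to $O(s^{-2})$ in each entry.

\emph{The end of the schedule.} At stage $2$, the remaining polynomial tensors have bounded size. Shrink them using Lemma~\ref{lem:step} with $h=1$, sharing the left leg for $\sP$ and $\sR$ and the right leg for $\sS$. This leaves only tensors of the forms $\sP(a,1)$, $\sP(1,b)$, $\sR(a,1)$ and $\sS(b,1)$, all of which are matrix products of bounded size. Summing over the stages, we obtain
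\[
v+\Gamma\Rightarrow v'+\Gamma,\qquad v'=2\ln s_1\,[a_0,\,a_0b_0/c_0,\,b_0]+O(1),
\]
where the error in each entry is bounded independently of $s_1$. Apply this relation $j$ times in succession and divide by $j$. This gives $v+\Gamma/j\Rightarrow v'+\Gamma/j$. For $j\ge g$, \eqref{eq:start} yields $\ell(v'+\Gamma/j)=o(\ln s_1)$.

Finally, let $y=xz/(x+z)>1$. The vector $(a_0,a_0b_0/c_0,b_0)$ is a positive multiple of $(x/\sqrt y,\sqrt y,z/\sqrt y)$. The outer entries of the latter are smaller than $x$ and $z$, and its middle entry exceeds $1$. So by \eqref{eq:mono} there is a constant $\lambda>0$ such that $v'+\Gamma/j\Rightarrow\lambda\ln s_1\,[x,1,z]$ for all large $s_1$. Letting $s_1\to\infty$ gives $\ell([x,1,z])=0$, which implies the proposition.
\end{proof}

\subsection{Proof of the matrix multiplication bound}
\label{app:mm}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
Choose rationals $x_0\in(1,x)$ and $z_0\in(1,z)$ with $1/x_0+1/z_0<1$, and put $\kappa=\min(x-x_0,z-z_0)$. Fix $\delta\in(0,1)$ with $3\delta\le\kappa\theta_0$, and take $\beta$ from Lemma~\ref{lem:assembly}. By Proposition~\ref{prop:local}, we can fix $D_0$ with $D_0^\delta\ge8$ such that
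\[
\mu=\mm{D_0^{x_0},D_0,D_0^{z_0}}=J+S
\]
is $(D_0^\delta,\beta)$-local. Let $Q=|\mu|$. Both input legs of $\mu$ have dimension at most $Q$. Every output of $S=\mu-J$ has rank at most $2D_0$. Selecting a basis among these outputs gives $S=ES'$, where $S'$ consists of $Q'\le\beta Q$ outputs of $S$ and $E$ is a $Q\times Q'$ matrix.

Let $L=\lceil\log_{D_0}D\rceil$ and $K=\lceil D_0^{\kappa L}\rceil$. The product $\mm{K,1,K}\otimes\mu^{\otimes L}$ has inner dimension at least $D$ and outer dimensions $O(N)$ and $O(M)$. By tiling and padding, it suffices to compute $\mu^{\otimes L}(u_i,v_j)$ for all $i,j\in[K]$ in time $O(K^2Q^L)$.

Let $m=\lceil\delta L\rceil$. Expand $(J+S)^{\otimes L}$, and group the terms having at least $m$ factors $S$ by the positions of the first $m$ such factors. With superscripts indicating positions,
\begin{equation}\label{eq:expand}
\mu^{\otimes L}=\sum_{|A|<m}S^A\otimes J^{[L]\setminus A}
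+\sum_{|A|=m}E^A\Bigl(S'^A\otimes J^{[\max A]\setminus A}\otimes\mu^{[L]\setminus[\max A]}\Bigr).
\end{equation}
For each term, multiply the rank bounds of its factors $J$, $S$ and $S'$. For large $L$, the sum of these products over all terms is at most
\[
2^LD_0^{\delta L}(2D_0)^m\le\Delta:=\lfloor D_0^{3\delta L}\rfloor\le K^{\theta_0}\le K^{1/3}.
\]

\emph{Linear forms.} Fix rank decompositions of the outputs of $J$ and $S$. For each term of \eqref{eq:expand}, the required linear forms in $u_i$ are given by a Kronecker product of fixed matrices, with the identity at the positions occupied by $\mu$. The same holds for $v_j$. Apply these products one axis at a time. Since the input legs have dimension at most $Q$, the total time is $\poly(L)K\Delta Q^L=o(K^2Q^L)$.

\emph{The first sum.} For each of the $Q^L$ outputs, its values over all pairs $(i,j)$ form one product $\mm{K,\Delta,K}$. Lemma~\ref{lem:verythin} computes all of them in time $O(K^2Q^L)$.

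\emph{The second sum.} Fix $A$ and an output index in the first $\max A$ positions of the tensor in parentheses. The remaining values, over all $(i,j)$, form one product $\mm{K,\Delta,K}\otimes\mu^{\otimes(L-\max A)}$. After padding the output by a constant factor, this is a tensor product of $O(L)$ factors equal to $\mm{8,2,8}$ or $\mu$.

By Theorem~\ref{thm:known}, for every $\tau>0$ each of these two tensors $T$ has a fixed power $T^{\otimes t}$ of rank at most $((1+\tau)|T|)^t$. Use the corresponding bilinear algorithms recursively, with $\tau$ small enough that the cost is $O(2^L)$ per output. The tensors in parentheses have at most $2^L\beta^mK^2Q^L\le8^{-L}K^2Q^L$ values in total. So all of them are computed in time $o(K^2Q^L)$. What remains is $K^2\ge L$ assembly problems of order $(L,m)$, and Lemma~\ref{lem:assembly} solves them in time $O(K^2Q^L)$.

This proves the first assertion. The second follows by fixing the $N\times D$ factor and transposing the algorithm as a linear map of the other factor.
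\end{proof}

\subsection{Proof of the polynomial and Fourier bounds}
\label{app:poly}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Fix $w>12/\varepsilon$, take $\eta$ from Lemma~\ref{lem:conv}, and fix an integer $t>1+2/\eta$. Let $b$ be the least power of $2^w$ with $(b/2)^t\ge r$, and let $G=\Z_b^t$. Then $|G|=O(r)$. Writing exponents in base $b/2$ turns each polynomial into a function on $G$. The convolution of two such functions has no wraparound, and the polynomial product is recovered from it by $O(|G|)$ additions. So it suffices to compute all the convolutions $u_i*v_j$ in time $O(K^2|G|)$.

For large $r$ we have $|G|^{4/w}\le K^{1/3}$. All the functions $\hat u_i$, $\hat v_j$, $\Phi_cu_i$ and $\Psi_cv_j$ can therefore be computed in time $o(K^2|G|)$. For each $x\in G$, the values
\[
J_{ij}(x)=\sum_c(\Phi_cu_i)(x)\,(\Psi_cv_j)(x)
\]
form a matrix product of inner dimension at most $K^{1/3}$. By Theorem~\ref{thm:mm}, it takes time $O(K^2)$.

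The correction $u_i*v_j-J_{ij}$ has its spectrum in the union of the $t$ slabs $\{\xi:\xi_l\in\cB\}$. We compute it in time $O(|G|)$. To find the Fourier coefficients of $J_{ij}$ on slab $l$, first apply the relevant $|\cB|\times b$ submatrix of the Fourier matrix along axis $l$. This is the second form of Theorem~\ref{thm:mm}, with
\[
N=b,\qquad M=b^{t-1},\qquad D=|\cB|\le b^{1-\eta/2}.
\]
The theorem applies because $(1-\eta/2)+1/(t-1)<1$. Then apply ordinary FFTs along the other axes, in time $O(|\cB|b^{t-1}\log|G|)=o(|G|)$.

Subtracting these coefficients from $\hat u_i(\xi)\hat v_j(\xi)$ gives the coefficients of the correction. Assign each frequency in $\cZ$ to one slab containing it. Synthesize each slab in the opposite order: use FFTs along the other axes, and then the first form of Theorem~\ref{thm:mm} along axis $l$. Finally, add the $t$ results to $J_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
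(a) Let $\sigma_0,\sigma_1,\dots$ be the sequence, and let $F$ be its monic characteristic polynomial of degree $r$. Put $\tilde F(y)=y^rF(1/y)$, so that $\tilde F(0)=1$. Let $K=\lceil\sqrt{n/r}\rceil\ge r^{\varepsilon/2}$. For $0\le j<K$ there is a polynomial $V_j$ of degree less than $r$ with
\[
\sum_{m\ge0}\sigma_{jKr+m}\,y^m=V_j(y)/\tilde F(y).
\]
It is determined by the $r$ terms starting at index $jKr$. These are computed in time $r\,\poly(\log n)$ by powering $y$ modulo $F$ \citep{fiduccia}. By Newton iteration, also compute
\[
1/\tilde F(y)\equiv\sum_{i<K}y^{ir}U_i(y)\pmod{y^{Kr}},\qquad\deg U_i<r.
\]
These preparations take time $Kr\,\poly(\log n)=o(n)$. Proposition~\ref{prop:pairs} gives all the products $U_iV_j$ in time $O(K^2r)=O(n)$. The first $Kr$ coefficients of $\sum_iy^{ir}U_iV_j$ are the terms starting at index $jKr$, so $O(n)$ further additions finish the computation.

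(b) For fixed $F$, the algorithm in (a) is linear in the initial terms. Row $m$ of its matrix is the coefficient vector of $y^m\bmod F$. Its transpose is therefore reduction modulo $F$.

(c) For points $z_1,\dots,z_r$, form $F=\prod_s(y-z_s)$, reduce modulo $F$ by (b), and evaluate the remainder at the $z_s$. The first and last steps take time $r\,\poly(\log n)=o(n)$ \citep{borodin}.

(d) Entries of the Fourier transform are values of a polynomial at $n$th roots of unity, so the first statement follows from (c). The second is its transpose.
\end{proof}

\end{document}
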